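# The Worst-Case Convergence Factor of a Coordinate Gradient Descent Method for ℓ₁-regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block coordinate gradient descent (CGD) method of Yun and Toh updates the coordinates whose soft-thresholding step is at least a fraction $\upsilon$ of the largest one. We ask which numbers can be its linear convergence factor on a given problem, the worst case being taken over all starting points. We answer this for factors in $(1/2,1)$, unit stepsizes and any rational $\upsilon\le 1/10$. A number $r$ is the factor of a strongly convex $\ell_1$-regularized least squares problem with rational data if and only if the set of rationals below $r$ belongs to the class $\Sigma^1_1$. Thus the factor need not be definable in first-order arithmetic. Comparing it with a given rational number is $\Sigma^1_1$-complete, even when a gap is promised. We also characterize the factors attained from the origin. The proofs rest on a construction that controls the iterates from every starting point.

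**Key words.** Coordinate gradient descent, Gauss-Southwell rule, convergence factor, $\ell_1$-regularization, linear least squares, analytical hierarchy

## 1 Introduction

Sparse recovery and regression lead to the problem
$$\min_{x\in\Re^n}\ F(x)\stackrel{\rm def}{=}\frac12\|Ax-b\|^2+\mu\|x\|_1, \tag{1}$$
where $\mu>0$. Yun and Toh [18] solve (1) by the block coordinate gradient descent (CGD) method of Tseng and Yun [16]. They compute a soft-thresholding step for every coordinate and carry out those steps that are within a factor $\upsilon$ of the largest. Suppose that an instance $P$ of (1) has a unique solution $x^*$. Following Ortega and Rheinboldt [14], we measure the speed of the method by the root convergence factors
$$R(P,x^0)=\limsup_{k\to\infty}\|x^k-x^*\|^{1/k},\qquad R(P)=\sup_{x^0\in\Re^n}R(P,x^0). \tag{2}$$
For a stationary linear iteration, $R(P)$ is the spectral radius of the iteration matrix.

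Upper bounds on such factors are well studied. Hale, Yin and Zhang [6] obtained eigenvalue bounds for iterative soft-thresholding, which updates every coordinate. Yun and Toh [18, Corollary 3.3] extended these bounds to the CGD method, assuming that the block eventually contains every coordinate whose optimality condition is tight. If $x^*$ has no zero component, this assumption makes the iteration eventually linear. Nutini et al. [13] and Karimireddy et al. [10] bounded the rates of greedy single-coordinate rules through strong convexity in the 1-norm. Recently, Yang and Yuan [17] determined the exact worst-case factor of another nonlinear iteration, the Barzilai-Borwein method, on a given quadratic.

There are also negative results. Davis, Mallat and Avellaneda [5] found chaotic behavior in matching pursuit. Piecewise affine maps can simulate Turing machines [11], and their stability is undecidable [2]. Chatziafratis, Roughgarden and Wang [4] encoded polynomial-space computations in online gradient descent. When finitely many linear maps are applied in arbitrary order, the worst-case factor is their joint spectral radius. Whether it exceeds 1 is undecidable [3], but it can be approximated to any accuracy [1].

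In this paper, we ask what $R(P)$ can be for the CGD method when the assumption on the block is dropped. We obtain three results, for factors in $(1/2,1)$. First, the possible values of $R(P)$ on rational data are exactly the numbers whose left cut is $\Sigma^1_1$ (Theorem 6.1). Second, deciding whether $R(P)$ exceeds a given rational is $\Sigma^1_1$-complete. No algorithm can approximate $R(P)$ to within a certain fixed error, even with an oracle for the halting problem or any of its finite iterates (Corollary 6.1). Third, the possible values of $R(P,0)$ are exactly the upper limits of computable rational sequences. Each such value can be made the common factor of all runs that do not converge much faster (Theorem 6.2).

A simulation launched from a prepared point controls only one run, whereas (2) involves all runs. We therefore construct problems on which every sufficiently slow run organizes itself into a prescribed computation. The starting point survives only as one real number, which the computation can read. We borrow the device of restarting a counter machine with growing time budgets from [2, 9], and reductions from infinite trees from [7]. Our classification follows the example of Hochman and Meyerovitch [8], who characterized entropies of subshifts in terms of computability.

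Section 2 describes the method. Section 3 recalls known results and analyzes all runs on a family of Hessians. Sections 4 and 5 construct the instances, Section 6 proves the main results, and Section 7 lists open questions.

Throughout, $e_j$ is the $j$th unit vector, $\mathbf 1$ is the vector of ones, and inequalities between vectors are componentwise. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\mathrm{spr}(\cdot)$ is the spectral radius.

## 2 Block Coordinate Gradient Descent Method

We fix a rational $\upsilon\in(0,1/10]$. An *instance* is a problem (1) with rational $A,b,\mu$ and $0\prec A^TA\preceq\frac32I$. Let $f(x)=\frac12\|Ax-b\|^2$. Let $d_j(x)$ and $q_j(x)$ be the minimizer and the minimum value of
$$d\mapsto \nabla f(x)_j\,d+\tfrac12d^2+\mu|x_j+d|-\mu|x_j|.$$

**CGD method:** Given $x^0\in\Re^n$, for $k=0,1,\dots$, choose
$$\mathcal J^k=\{j: |d_j(x^k)|\ge\upsilon\|d(x^k)\|_\infty\} \tag{3}$$
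and set $x^{k+1}=x^k+\sum_{j\in\mathcal J^k}d_j(x^k)e_j$.

This is the method of [18] with $H^k=I$ and the Gauss-Southwell-r blocks of [18, Section 4.1]. The Armijo rule accepts the unit step when its sufficient-decrease parameter is at most $1/4$ [18, Lemma 3.2]. Under unit steps, the threshold schedule of [18, Section 4.1] settles at $10^{-2}$.

All our results also hold, with the same proofs, for the Gauss-Southwell-q blocks $\{j:q_j(x^k)\le\upsilon^2\min_iq_i(x^k)\}$.

## 3 Convergence Analysis

### 3.1 Known Results

By [18, Proposition 3.1], $F(x^k)$ is nonincreasing and every cluster point of $\{x^k\}$ is stationary. Since $F$ is strongly convex, $x^k\to x^*$ for every $x^0$.

We use the following facts from [15, Chapters 11 and 16]. A set $S$ of finite objects is $\Sigma^1_1$ if membership can be written as "there exists an infinite sequence of integers such that", followed by an arithmetical condition. Equivalently, there is a computable family of trees $T_s$ of finite sequences of positive integers such that $s\in S$ if and only if $T_s$ has an infinite path. A $\Sigma^1_1$-complete set is not arithmetical.

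By the recursion theorem, a machine, with or without an oracle, may be defined using its own code. This holds uniformly in parameters.

### 3.2 A Dichotomy for All Starting Points

Fix rationals $\lambda,\delta>0$ with
$$\lambda_-\stackrel{\rm def}{=}\lambda(1-\delta)>\tfrac12,\qquad \lambda_+\stackrel{\rm def}{=}\lambda(1+\delta)<1.$$
We divide the coordinates into $N$ *leaders*, some *steady coordinates* and some *gates*. We set $w_j=1$, $2\upsilon$ and $\upsilon$, respectively, and consider
$$W=\frac\lambda Nww^T+E,\qquad Q=I-W. \tag{4}$$

**Assumption 1** *$E$ is rational and symmetric, its rows at the leaders vanish, and*
$$\sum_{j\text{ not a leader}}w_j\le\delta N,\qquad \|E\|_\infty\le\frac{\upsilon^2}{N}\Big(\lambda_--\frac12\Big). \tag{5}$$

Under this assumption, $W$ has nonnegative entries, $\|W\|_\infty\le\lambda_+$, $Ww\ge w/2$, and $0\prec Q\preceq\frac32I$. An $LDL^T$ factorization and the four-square theorem give a rational $A$ with $A^TA=Q$. We take $\mu=1$ and $b=A(\mathbf 1+Q^{-1}\mathbf 1)$, so that $x^*=\mathbf 1$.

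Put $u^k=x^k-\mathbf 1$ and $g^k=Qu^k$. If $\|u^k\|_\infty\le1$, then $x^k\ge0$ and $x^k-g^k=\mathbf 1+Wu^k>0$. Hence $d(x^k)=-g^k$ and $q_j(x^k)=-(g_j^k)^2/2$, and the two block rules coincide. Let $y^k$ equal $g^k$ on $\mathcal J^k$ and zero elsewhere. Then
$$u^{k+1}=u^k-y^k,\qquad g^{k+1}=g^k-y^k+s_{k+1}w+Ey^k,\qquad s_{k+1}\stackrel{\rm def}{=}\frac\lambda Nw^Ty^k. \tag{6}$$
Equivalently, $u_j^{k+1}$ is $(Wu^k)_j$ for $j\in\mathcal J^k$ and $u_j^k$ otherwise. So the condition $\|u^k\|_\infty\le1$ persists, and every run eventually obeys (6).

We say that $j$ *skips* at iteration $k$ if $j\notin\mathcal J^k$. We then set $z_j^k=1$, and otherwise $z_j^k=0$. The next lemma describes every run.

**Lemma 3.1** *Under Assumption 1, for each $x^0$, either $R(P,x^0)\le4\upsilon$, or the following hold for all large $k$, after replacing $\{u^k\}$ by $\{-u^k\}$ if necessary.*

**(a)** *$g_j^k=s_k=\|g^k\|_\infty>0$ for each leader $j$, and $\lambda_-s_k\le s_{k+1}\le\lambda_+s_k$.*

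**(b)** *Only gates skip. A gate $j$ skips at $k+1$ if and only if it does not skip at $k$ and $(Ey^k)_j<0$.*

**(c)** *$|g_j^k-w_j(s_k+z_j^{k-1}s_{k-1})|\le6\|E\|_\infty s_k$ for all $j$.*

**(d)** *$\upsilon s_k/2\le u_j^k\le s_k/(1-\lambda_+)$ for all $j$.*

*In the second case we call the run* slow. *Every $x^0\in[0,1)^n$ gives a slow run.*

**Proof.** Let $M_k=\|g^k\|_\infty$. We may assume that (6) holds and $M_k>0$ for all $k$. Note that $\|g^k-y^k\|_\infty\le\upsilon M_k$ and $\|E\|_\infty\le0.4\upsilon$. If $|s_{k+1}|<3\upsilon M_k$ for all $k$, then $M_{k+1}\le4\upsilon M_k$, which is the first case.

Otherwise, up to sign, $s=s_{k+1}\ge3\upsilon M_k$ for some $k$. By (6), the leader components of $g^{k+1}$ lie in $[2s/3,4s/3]$, and the other components have modulus at most $2s/3$. Thus all leaders belong to $\mathcal J^{k+1}$, and
$$s_{k+2}\ge\tfrac23\lambda_-s\ge M_{k+1}/4.$$
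At iteration $k+2$, the leader components equal $s_{k+2}$. The others have modulus at most $1.4\upsilon M_{k+1}+2\upsilon s_{k+2}<s_{k+2}$. Whenever the leader components equal $s_l=M_l$, (5) gives $\lambda_-s_l\le s_{l+1}\le\lambda_+s_l$, and the same estimate applies at $l+1$. This proves (a) by induction.

Suppose that $j$ skips at all large $k$. Then $g_j^{k+1}-g_j^k\ge(\upsilon-2\|E\|_\infty)s_{k+1}$ and $g_j^k\to0$. Summing and using (5), we obtain
$$-g_j^k\ge(\upsilon-2\|E\|_\infty)\frac{\lambda_-}{1-\lambda_-}s_k\ge\upsilon s_k.$$
So $j\in\mathcal J^k$, a contradiction. Hence every coordinate is selected infinitely often.

If $j\in\mathcal J^k$, then $g_j^{k+1}=w_js_{k+1}+(Ey^k)_j>0$. A steady coordinate is therefore selected again, and a gate is selected again exactly when $(Ey^k)_j\ge0$. If a gate skips at $k+1$, then
$$g_j^{k+2}=\upsilon(s_{k+1}+s_{k+2})+(Ey^k+Ey^{k+1})_j>\upsilon s_{k+2}.$$
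These formulas prove (b) and (c). Part (d) follows from $u^k=\sum_{l\ge k}y^l$, $0\le y_j^l\le s_l$ and $y_j^k+y_j^{k+1}\ge\upsilon s_{k+1}$.

Finally, if $x^0\in[0,1)^n$, then $-u^0\ge cw$ for some $c>0$. Since $W\ge0$ and $Ww\ge w/2$, we have $-u^k\ge c2^{-k}w$. Thus $R(P,x^0)\ge1/2>4\upsilon$. ∎

Along a slow run, put $t_k=s_{k-1}/s_k\in(1,2)$ and $\xi_j^k=z_j^k-t_kz_j^{k-1}$. Thus $\xi_j^k$ is $1$ at a skip, $-t_k$ just after a skip, and $0$ otherwise. By (c),
$$|y_j^k-w_js_k(1-\xi_j^k)|\le6\|E\|_\infty s_k. \tag{7}$$

## 4 Construction I (programs)

In this section, we choose $E$ so that every slow run executes a given program. A *command* acts on a vector $X\in\Re^D$ of *registers*. It has the form

"if $m^TX<0$ then *action*" or "if $m^TX\ge0$ then *action*",

where $m\in\mathbb Z^D$. There are three actions:

- *Stretch* $X_i$: multiply it by $\Lambda_1$ or by $\Lambda_2$. These constants exceed 1 and are determined below.
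- *Renew* $X_i$: replace it by some positive number.
- *Delay*: leave $X$ unchanged.

A *program* is a finite list of commands executed cyclically. One execution of the list is a *pass*. A command will take seven iterations, and we let $p$ be seven times the number of commands.

### 4.1 The Matrix

Besides the leaders, we use the following coordinates.

- There is one steady coordinate $o$, and there are clock gates $C_0,\dots,C_p$. For command number $l=0,1,\dots$, we call $C_{7l+1},\dots,C_{7l+7}$ its *markers* $0,\dots,6$.
- Each command has three gates: a *reader*, a *tester* and a *relay*.
- Each register $i$ has two *register gates* $i_+,i_-$, one gate called its *renewer*, and two *stretchers*. A stretcher is a pair of gates.
- There are $\delta N/(2\upsilon)$ *delay gates*, with $N$ chosen to make this an integer.
- There are some *dummy* gates, specified below.
- Each tester, renewer and dummy has its own steady *partner*.

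A renewal *calls* the renewer of its register, and a delay calls all delay gates. A stretch by $\Lambda_1$ calls the first stretcher of its register, and a stretch by $\Lambda_2$ calls both.

Put $a_i=e_{i_+}-e_{i_-}$. The registers at iteration $k$ are $X_i^k=a_i^Tu^k$.

Stretchers, testers, renewers and dummies are called *links*. Each link $\ell$ has two vectors $c_\ell$ and $m_\ell$. For a stretcher $(j,j')$, put $c_\ell=e_j-e_{j'}$. For a gate $j$ with partner $j'$, put $c_\ell=2e_j-e_{j'}$. For a tester, $m_\ell$ is the vector $m$ of its command. For the stretchers and the renewer of register $i$, it is the $i$th unit vector of $\Re^D$. For each tester and each nonidentity signed permutation, we add a dummy carrying the corresponding image of $m$. Then
$$\sum_\ell\|c_\ell\|^2m_\ell m_\ell^T=KI \tag{8}$$
for some $K>0$.

Next we assign symmetric weights $\gamma_{ij}$ and thresholds $\theta_j$ to the gates, in terms of a small rational $h>0$. The weights and the threshold in each row below are multiples of that row's unit.

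| gate | neighbors (weight) | threshold | unit |
|---|---|---|---|
| $C_l$, $1\le l\le p$ | $C_{l-1}$ (1) | $1/2$ | $h^l$ |
| reader | marker 0 (2), marker 2 (1), tester (1) | $3/2$ | $h^{p+1}$ |
| tester | reader (1) | $1$ | $h^{p+1}$ |
| relay for "$<$" | marker 3 (1), reader (1) | $3/2$ | $h^{p+2}$ |
| relay for "$\ge$" | marker 3 (3), reader ($-1$) | $5/2$ | $h^{p+2}$ |
| register gate | markers 2 and 6 of every command (1) | $1/2$ | $h^{p+3}$ |
| stretcher gate, renewer, delay gate, dummy | relays of the commands calling it (1) | $1/2$ | $h^{p+3}$ |

The gate $C_0$ has threshold $-h^{p-2}/2$. Its weight to $C_l$ is $\gamma_l$, where $\gamma_0=1$, $\gamma_1=h$, and $\gamma_l=h^{l+1}$ for $2\le l\le p-3$. All other weights are zero.

Let $\hat e_j=e_j+2e_{j'}$ if gate $j$ has a partner $j'$, and $\hat e_j=e_j$ otherwise. For a small rational $\epsilon>0$, define $E=\epsilon E_1+\epsilon^2E_2$, where
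$$E_1=\sum_{i,j}\gamma_{ij}\hat e_i\hat e_j^T+\sum_j\beta_j(\hat e_je_o^T+e_o\hat e_j^T),\qquad E_2=\sum_{\ell,i}m_{\ell,i}(a_ic_\ell^T+c_\ell a_i^T). \tag{9}$$
Here $\beta_j$ is determined by $(E_1w)_j=\upsilon\theta_j$. In particular, $\beta_j=0$ for a tester.

We first choose $N$ large, then $h$ small, and then $\epsilon$ small. Assumption 1 then holds. All constants in the estimates of this section can be computed from the data chosen before them, so suitable $N,h,\epsilon$ can be computed from the program.

### 4.2 Execution of a Command

**Lemma 4.1** *In every slow run, the gates $C_1,\dots,C_p$ eventually skip in cyclic order, one per iteration. Number the iterations of a command $0,\dots,6$ by its markers. Then, eventually, the following hold.*

**(a)** *The seven blocks depend only on the command and on whether $m^TX^0<0$. The gates called by its action skip at time 5 exactly when its condition holds.*

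**(b)** *$X^7$ is a fixed positive multiple of the result of applying the command to $X^0$.*

*The constants $\Lambda_1,\Lambda_2$ are rational, and $\{\Lambda_1^i\Lambda_2^j:i,j\in\mathbb Z\}$ is dense in $(0,\infty)$.*

**Proof.** By (7) and (9), each gate $j$ satisfies
$$(Ey^k)_j=\epsilon\upsilon s_k\big(\theta_j-I_j^k+O(\epsilon)\big),\qquad I_j^k\stackrel{\rm def}{=}\sum_i\gamma_{ij}\xi_i^k. \tag{10}$$
Suppose that $j$ does not skip at $k$ and that $|I_j^k-\theta_j|\ge h^{p+3}/4$. By Lemma 3.1(b), it skips at $k+1$ exactly when $I_j^k>\theta_j$.

For $j\ne C_0$, each weight at $j$ that is not listed in its row is $O(h)$ units. We choose $h$ so that these weights contribute less than a quarter of a unit to $I_j^k$. Below, the listed weights always leave a margin of at least half a unit, except for a tester whose reader skips.

*The clock.* For $l\ge1$, $C_l$ skips at $k+1$ exactly when $C_{l-1}$ skips at $k$ and $C_l$ does not. The last condition is eventually redundant, since $C_{l-1}$ never skips twice in succession. Writing $z_k$ for the skip indicator of $C_0$, we thus have $\xi_{C_l}^k=z_{k-l}-t_kz_{k-l-1}$. If $z_k=0$, then, with $\gamma_{p-2}=0$,
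$$I_{C_0}^k=-\sum_{l=1}^{p-2}(t_k\gamma_{l-1}-\gamma_l)z_{k-l}.$$
Each coefficient in this sum is at least $h^{p-2}$. Hence $z_{k+1}=1$ exactly when $z_k=\dots=z_{k-p+2}=0$. So $C_0$ eventually skips once every $p$ iterations, which proves the first assertion.

*The other gates.* Except at times 0 and 2 of its command, the listed input of a reader is at most 1 unit. So it can skip only at times 1 and 3. For its tester $j$, we have exactly
$$(Ey^k)_j=\epsilon h^{p+1}y^k_{\rm reader}+2\epsilon^2m^T(X^k-X^{k+1}). \tag{11}$$
This is positive unless the reader skips at $k$. So the tester can skip only at times 2 and 4. The table now gives the following schedule.

- Register gates skip exactly at times 0 and 3 of every command.
- The reader skips at time 1. It skips at time 3 exactly when the tester skips at time 2.
- A relay for "$<$" skips at time 4 if the reader skips at time 3. A relay for "$\ge$" does so in the opposite case. Relays skip at no other time.
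- Stretcher gates, renewers and delay gates skip exactly one iteration after a relay that calls them. Dummies never skip.

Since $X^4=X^3$, (11) is nonnegative at time 3. Thus the tester does not skip at time 4.

*The registers.* The vectors $a_i$ and $c_\ell$ are orthogonal to $w$ and lie in the kernel of $E_1$. Hence
$$a_i^TW=2\epsilon^2\sum_\ell m_{\ell,i}c_\ell^T,\qquad c_\ell^TW=\epsilon^2\|c_\ell\|^2\sum_im_{\ell,i}a_i^T. \tag{12}$$
If no link skips at $k$ and no register gate skips at $k+1$, then (8) and (12) give
$$X^{k+2}=\nu X^k,\qquad \nu\stackrel{\rm def}{=}2K\epsilon^4<1. \tag{13}$$
No link skips at times 0, 1 or 3. Therefore
$$X^1=X^0,\qquad X^2=X^3=X^4=\nu X^0,\qquad X^5=\nu^2X^0.$$
At time 1, (11) equals $2\epsilon^2(1-\nu)m^TX^0$. So the tester skips at time 2 exactly when $m^TX^0<0$. This proves (a).

If no link skips at time 5, then $X^7=\nu^3X^0$. If the renewer $j$ of register $i$ skips, then $c_\ell^Tu^6$ increases by $2g_j^5$, and
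$$X_i^7=\nu^3X_i^0+4\epsilon^2g_j^5.$$
This is positive, since $g_j^5\ge\upsilon s_5/2$ and $\nu^3X_i^0=O(\epsilon^{12})s_5$ by Lemma 3.1.

If a stretcher of register $i$ skips, then $c_\ell^Tu^6=c_\ell^Tu^5=2\epsilon^2X_i^4$, in place of $2\epsilon^2X_i^5$. This adds $\psi\nu^3X_i^0$ to $X_i^7$, where $\psi=4\epsilon^4(1-\nu)/\nu^2$. The other registers are unaffected in both cases. Thus (b) holds with $\Lambda_1=1+\psi$ and $\Lambda_2=1+2\psi$.

Finally, write $\psi=\psi_1/\psi_2$ in lowest terms. A prime factor of $\psi_1+\psi_2$ divides neither $\psi_2$ nor $2\psi_1+\psi_2$. Hence $\log\Lambda_1/\log\Lambda_2$ is irrational, which gives density. ∎

The next lemma shows that delays slow down the convergence by an amount independent of the program.

**Lemma 4.2** *For each $r\in(1/2,1)$, there are rationals $\lambda,\delta$ and $1/2<r^-<r<r^+$ with the following property. For every program, if $N$ is large and $\epsilon$ is small, then eventually in every slow run:*

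**(a)** *$s_{k+1}\le r^-s_k$ throughout any command that does not perform a delay.*

**(b)** *A pass in which half of the commands perform a delay multiplies $s_k$ by at least $(r^+)^p$.*

**Proof.** Choose $\delta\in(0,1)$ with $r(1-\delta)^2>1/2$ and $r(1+\delta)<1$, and put $\alpha=\upsilon\delta/2$. By continuity, there is a rational $r_0\in(r(1-\delta/2),r)$ such that
$$r_1\stackrel{\rm def}{=}r_0\Big(\frac{r_0+\alpha}{r_0+\alpha r_0}\Big)^{1/14}>r.$$
Set $\lambda=r_0/(1+\alpha)$. Then $r(1-\delta)\le\lambda<r$, so $\lambda_->1/2$ and $\lambda_+<1$. Choose $r^-\in(r_0,r)$ and $r^+\in(r,r_1)$.

Let $n'$ be the number of coordinates other than leaders and delay gates. It depends only on the program. Let $\xi^k$ be the common value of $\xi_j^k$ on the delay gates. By (6) and (7),
$$\Big|\frac{s_{k+1}}{s_k}-\lambda\big(1+\alpha(1-\xi^k)\big)\Big|\le\frac{n'}N+O(\epsilon). \tag{14}$$
As the right-hand side tends to zero, the ratio tends to $\lambda$ at a skip, to $r_0+\alpha$ just after it, and to $r_0$ otherwise. In (b) there are $p/14$ skips, so the product over the pass tends to $r_1^p$. ∎

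## 5 Construction II (automata)

We have no control over the registers when the clock settles. In this section, we write programs that recover from arbitrary register contents.

A *counter* is the ratio $\varrho$ of two positive registers, and it is called *positive* if $\varrho>1$. An *automaton* has finitely many counters and states, and some states are marked as *delay states*. In one step, it reads its state and which counters are positive. It then changes state and multiplies each counter by one of $1,\Lambda_1^{\pm1},\Lambda_2^{\pm1}$.

A counter on which $\Lambda_2$ is never used behaves as the integer $\lceil\log\varrho/\log\Lambda_1\rceil$, with increments, decrements and a test for positivity.

**Lemma 5.1** *For every automaton, one can compute a program with the following behavior from every $X\in\Re^D$. Eventually, each pass performs one step of a run of the automaton. The outcomes of its tests depend only on the state and on which counters are positive. Half of its commands perform a delay if the new state is a delay state, and none does otherwise.*

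**Proof.** The program has four parts. The first consists of the commands "if $-X_i\ge0$ then renew $X_i$". After one pass, all registers are positive, and they remain so. A command can then test a counter and multiply or divide a counter. Taking $m=0$ gives unconditional commands.

The third part, called the body, uses additional integer counters as *flags*, intended to hold 0 or 1. The command "if $\phi>0$ then decrement $\phi$" clears such a flag. Conditionally incrementing a cleared flag copies or negates a test. Adding two flags to a cleared flag and applying the clearing command once gives their conjunction. Thus the body can evaluate any Boolean function. It reads the state from the flags, with every bit pattern standing for some state. It then reads and updates the counters, stores the code of the new state, and clears the remaining flags.

The second part repairs the flags. The sequence

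"decrement $\phi$; if $\phi>0$ then decrement $\phi$; increment $\phi$"

lowers $\phi$ by 1 if $\phi\ge2$ and fixes it otherwise. The sequence

"increment $\phi$; if $\phi\le0$ then increment $\phi$; decrement $\phi$"

raises $\phi$ by 1 if $\phi\le-1$ and fixes it otherwise. For each flag, we repeat both sequences more times than the body has commands. On entry to the body, the distance of each flag from $\{0,1\}$ then decreases from pass to pass until it is zero, and it stays zero.

The fourth part consists of copies of "if $\phi>0$ then delay", where $\phi$ is the bit of the state code that marks delay states. It is as long as the other three parts together. ∎

We now consider Turing machines $\mathcal M$ that print rationals in $[0,1]$ and have an oracle for a real number $\tau>1$. Given integers $i,j$ in unary, the oracle tells whether $\tau>\Lambda_1^i\Lambda_2^j$. Let $\omega(\tau)$ be the upper limit of the printed numbers, or 0 if there are finitely many. The next lemma will be used to prove all results of Section 6.

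**Lemma 5.2** *Fix the constants of Lemma 4.2. From $\mathcal M$, one can compute an instance $P$, its constants $\Lambda_1,\Lambda_2$, and computable reals $\chi_0\le\log r^-$ and $\chi_1\ge\log r^+$. With $\chi(\omega)=(1-\omega)\chi_0+\omega\chi_1$, they have the following properties.*

**(a)** *For every slow run, there is a $\tau>1$ such that*
$$\chi(\omega(\tau))\le\log R(P,x^0)\le\max\{\log r^-,\chi(\omega(\tau))\}. \tag{15}$$

**(b)** *For every $\tau>1$, some run satisfies (15).*

**Proof.** We apply Lemmas 4.1 and 5.1 to the following automaton. It has a counter $\tau$, integer counters $\sigma$ and $L$, and integer work counters. A *wait* transfers $L$ to a work counter and back, one unit per step. A wait of type 1 uses delay states, and no other part of the automaton does. The automaton repeats the following *stage* forever.

1. Clear the work counters. Increment $\sigma$, $L$ and $\tau$ until each is positive, and add 1 to $\sigma$.
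2. Obtain the oracle answers for $|i|,|j|\le\sigma$, restoring $\tau$ after each comparison. Simulate the first $\sigma$ steps of $\mathcal M$. Let $\omega_\sigma$ be the number printed at step $\sigma$, or 0 if there is none. Compute
$$n_0=\lceil\sigma(1-\omega_\sigma)+\sqrt\sigma\,\rceil,\qquad n_1=1+\lfloor\sigma\omega_\sigma\rfloor,$$
and clear the other work counters. Throughout this item, increment $L$ at every step.
3. Perform $n_0$ waits of type 0, and then $n_1$ waits of type 1.
4. Multiply $L$ by $\sigma$, in $O(\sigma L)$ steps.

The functions involved are primitive recursive in $\sigma$ and the oracle answers, so they can be computed with bounded loops [12]. Thus we need only loops of two forms: "while $c\le0$, increment $c$", and "while $c>0$, execute a body that does not alter $c$, and decrement $c$". By induction on the nesting depth, these loops terminate from any entry point and any counter values.

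Hence every slow run reaches the beginning of a stage. From then on, $\sigma$ increases by 1 per stage, and the oracle value $\tau>1$ is the same in all stages. In particular, $\limsup_\sigma\omega_\sigma=\omega(\tau)$.

*The effect of a wait.* Apart from boundedly many passes, a transfer keeps the state and the signs of all counters fixed. These depend only on the type $i$ of the wait and the direction $j\in\{1,2\}$ of the transfer. By Lemmas 4.1(a) and 5.1, each such pass multiplies $u^k$ by the same nonnegative rational matrix $\Phi_{ij}$, which we can compute.

Suppose that $l$ such passes lead from iteration $k$ to iteration $k'$. By Lemma 3.1(d), there is a constant $c$ with
$$c^{-1}\frac{s_{k'}}{s_k}u^k\le\Phi_{ij}^lu^k\le c\,\frac{s_{k'}}{s_k}u^k.$$
Since $u^k>0$, the Collatz-Wielandt inequalities give $\log(s_{k'}/s_k)=l\log\mathrm{spr}(\Phi_{ij})+O(1)$. Define
$$\chi_i=\frac1{2p}\big(\log\mathrm{spr}(\Phi_{i1})+\log\mathrm{spr}(\Phi_{i2})\big).$$
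A wait of type $i$ then lasts $2pL+O(1)$ iterations and changes $\log s_k$ by $2pL\chi_i+O(1)$. Slow runs exist, and both types of wait occur with $L\to\infty$. So Lemma 4.2 gives $\chi_0\le\log r^-$ and $\chi_1\ge\log r^+$.

*Proof of (a).* Let $L_\sigma$ be the value of $L$ on entering item 3 of stage $\sigma$. Then $L_{\sigma+1}>\sigma L_\sigma$, and $O(L_{\sigma+1})$ iterations separate this entry from the next. Summing, we see that item 3 of stage $\sigma$ begins at iteration $O(L_\sigma)$.

Let $k_\sigma$ be the iteration at which item 3 ends. Put $\omega'_\sigma=n_1/(n_0+n_1)=\omega_\sigma+o(1)$. Since $\sigma=O(L_\sigma)$,
$$\log s_{k_\sigma}=k_\sigma\chi(\omega'_\sigma)+O(L_\sigma). \tag{16}$$
Let $k'_\sigma$ be the iteration at which the waits of type 1 begin. Since $n_0\ge\sqrt\sigma$, we have $L_\sigma=o(k'_\sigma)$. By Lemma 3.1(d), $R(P,x^0)=\limsup_ks_k^{1/k}$, so (16) gives the lower bound in (15).

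For $k'_\sigma\le k\le k_\sigma$, we use $\chi(\omega'_\sigma)\le\chi_1$ to obtain
$$\log s_k=\log s_{k_\sigma}-(k_\sigma-k)\chi_1+O(L_\sigma)\le k\chi(\omega'_\sigma)+o(k).$$
For $k_\sigma\le k\le k'_{\sigma+1}$, Lemma 4.2(a) gives
$$\log s_k\le\log s_{k_\sigma}+(k-k_\sigma)\log r^-+O(1).$$
These two estimates give the upper bound.

*Proof of (b).* Take the slow run from the origin and a late iteration $k$ at which a stage begins. The register gates were selected at $k-1$, so $X^k=O(\epsilon^2)s_k$ by (12). By shrinking one of the two registers of $\tau$, we can give $\tau$ any prescribed value greater than 1. To do so, we add to $u^k$ a multiple of the corresponding $a_i$ of size $O(\epsilon^2)s_k$.

This leaves the other registers and the leader components of $g^k$ unchanged. It changes the remaining components of $g^k$ by $O(\epsilon^2)s_k$. No reader skipped at $k-1$. So by (10) and Lemma 3.1(c), each component of $g^k$ differs from $\upsilon s_k$ by at least a constant times $\epsilon s_k$. Hence $\mathcal J^k$ is unchanged for small $\epsilon$.

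The inductions in Lemmas 3.1 and 4.1 use the past only through the numbers $s_l$, the blocks $\mathcal J^l$ for $l\le k$, and the estimate in Lemma 3.1(c). An additional error $O(\epsilon^2)s_k$ there is absorbed in (10) and (14). Thus the run started at the modified point continues the computation with the prescribed $\tau$, and it satisfies (15). ∎

By the recursion theorem, we may use $\Lambda_1,\Lambda_2,\chi_0,\chi_1$ in the definition of $\mathcal M$ itself. Knowing $\Lambda_1$ and $\Lambda_2$, the machine can enclose $\tau$ in arbitrarily short rational intervals. It can therefore read the continued fraction $\tau=[\kappa_0;\kappa_1,\kappa_2,\dots]$, accepting a prefix once $\tau$ is confirmed to lie in the corresponding open interval. For rational $\tau$, it accepts only finitely many prefixes. The irrational numbers $\tau>1$ supply all infinite sequences of positive integers.

## 6 The Set of Convergence Factors

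The following theorem characterizes the worst-case factors.

**Theorem 6.1** *Let $\upsilon\in(0,1/10]$ be rational and let $r\in(1/2,1)$. There is an instance $P$ with $R(P)=r$ if and only if $\{q\in\mathbb Q:q<r\}$ is $\Sigma^1_1$.*

**Proof.** For rational $q\ge0$, the inequality $R(P)>q$ means that there exist $x^0\in\Re^n$ and a rational $q'>q$ such that $\|x^k-x^*\|>(q')^k$ for infinitely many $k$. For fixed $k$ and $q'$, this inequality is a semialgebraic condition on $x^0$ that can be computed from $P$. It is therefore arithmetical in an integer sequence encoding $x^0$. Hence $\{(P,q):R(P)>q\}$ is $\Sigma^1_1$, which proves necessity.

Conversely, let $q_1,q_2,\dots$ be a computable enumeration of the positive rationals. Choose a computable family of trees such that $T_i$ has an infinite path exactly when $q_i<r$. Fix the constants of Lemma 4.2 for $r$. For $q>0$, let $\Omega(q)$ be the projection of
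$$\frac{\log q-\chi_0}{\chi_1-\chi_0}$$
onto $[0,1]$.

The machine $\mathcal M$ first reads $\kappa_0$. For $l=1,2,\dots$, it reads $\kappa_l$ and stops unless $(\kappa_1,\dots,\kappa_l)\in T_{\kappa_0}$. If it does not stop, it prints a rational in $[0,1]$ within $1/l$ of $\Omega(q_{\kappa_0})$.

Thus $\omega(\tau)$ is always either 0 or $\Omega(q)$ for some rational $q\in(0,r)$, and each such $q$ occurs. Since $\chi_0<\log r<\chi_1$, Lemma 5.2(a) shows that every slow run has factor at most $r$. All other runs have factor at most $4\upsilon<r$. By Lemma 5.2(b), for each rational $q\in(r^-,r)$, some run has factor at least $q$. Hence $R(P)=r$. ∎

**Corollary 6.1** *For each rational $r\in(1/2,1)$, the set of instances with $R(P)>r$ is $\Sigma^1_1$-complete. There are rationals $r^-<r<r^+$ such that hardness persists under the promise that $R(P)\le r^-$ or $R(P)\ge r^+$. In particular, no algorithm with an arithmetical oracle computes $R(P)$ with error less than $(r^+-r^-)/2$.*

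**Proof.** Membership in $\Sigma^1_1$ was shown above. Given a computable tree, let $\mathcal M$ print 1 each time it finds a further prefix of the continued fraction of $\tau$ in the tree. The instance is computable from the tree. By Lemmas 3.1 and 5.2, $R(P)\ge r^+$ if the tree has an infinite path, and $R(P)\le r^-$ otherwise. ∎

The next theorem treats the starting point $x^0=0$ used in [18].

**Theorem 6.2** *Let $\upsilon\in(0,1/10]$ be rational and let $r\in(1/2,1)$. The following are equivalent.*

**(a)** *$r$ is the upper limit of a computable sequence of rationals.*

**(b)** *$R(P,0)=r$ for some instance $P$.*

**(c)** *For some instance $P$, every $x^0\in\Re^n$ satisfies either $R(P,x^0)=r$ or $R(P,x^0)\le4\upsilon$, and the former holds on $[0,1)^n$.*

**Proof.** Clearly (c) implies (b). The solution $x^*$ and the iterates from the origin are rational and computable, so (b) implies (a).

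Let $r=\limsup_lr_l$, where we may assume $r_l>0$. Let $\mathcal M$ ignore its oracle and print, for each $l$, a rational in $[0,1]$ within $1/l$ of $\Omega(r_l)$. Then $\chi(\omega(\tau))=\log r>\log r^-$ for every $\tau$. By (15), every slow run has factor $r$. Lemma 3.1 now gives (c). ∎

**Remark 1** *Let $S$ be a $\Sigma^1_1$-complete set of positive integers. The number $r=\frac12+\sum_{j\in S}4^{-j}$ has a $\Sigma^1_1$ left cut, so it is the worst-case factor of some instance. Its digits determine $S$, so it is not arithmetical. In particular, no rational starting point attains it on any instance.*

**Remark 2** *For our instances, the block assumption of [18, Corollary 3.3] says that eventually no coordinate skips. Slow runs only narrowly violate it. Eventually no coordinate skips twice in succession, and the fraction that skips can be made arbitrarily small by taking $\delta$ small and $N$ large. With full blocks, the worst-case factor would be the algebraic number $\mathrm{spr}(I-A^TA)$.*

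## 7 Conclusions and Extensions

We have characterized the numbers in $(1/2,1)$ that occur as convergence factors of the CGD method with unit steps and threshold at most $1/10$, both in the worst case and from the origin. In particular, no computable refinement of the known eigenvalue bounds can be sharp on every instance.

Our instances are large, and they rely on exact arithmetic and on exact relations among the entries of $A^TA$. They do not describe the behavior of the method on generic matrices. We have not treated factors at most $1/2$, thresholds above $1/10$, or the exact line search used in the least squares experiments of [18]. It would also be of interest to know whether the starting points of the fast runs in Theorem 6.2(c) can be confined to a set of measure zero.
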